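\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rb}{\rho_{\mathrm{bip}}}
\newcommand{\ri}{\rho_{\mathrm{int}}}
\newcommand{\rg}{\rho_{\mathrm{gen}}}

\title{Ordinal Lotteries for Dispersed Weights\\in Matching and Matroid Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

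\begin{abstract}
We ask how well a maximum-weight solution can be approximated if one knows only the order of the weights and that distinct weights differ by a factor of at least $\alpha\in(1,2]$.
For matching and matroid intersection, B\'erczi, Kir\'aly, Yamaguchi, and Yokoi showed that a lexicographically maximal solution has ratio $\alpha/2$, and no deterministic choice does better in the worst case.
For bipartite matching and matroid intersection, we prove that a lottery over solutions does better in expectation for every $\alpha\in(1,2)$.
The best worst-case ratio in these two problems equals $2/(4-\alpha)$ if and only if $\alpha\ge\sqrt5-1$.
We also prove that the best ratio is $1/2+\Theta(\sqrt{\alpha-1})$ as $\alpha\to1$, both in these two problems and for matching in general graphs.

\bigskip
\noindent\textbf{Keywords:} Matching, Matroid intersection, Ordinal information, Randomization, Approximation ratio
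\end{abstract}

\section{Introduction}
In many assignment problems, the edges come with priority classes rather than numerical weights.
A standard choice is then a \emph{rank-maximal}, or \emph{lex-maximal}, matching \cite{irving}, which lexicographically maximizes the numbers of edges taken from the classes in order of priority.
Suppose that the classes are the level sets of a hidden weight function whose distinct values differ by a factor of at least $\alpha$.
B\'erczi, Kir\'aly, Yamaguchi, and Yokoi \cite{bkyy} proved, for matching and for matroid intersection, that a lex-maximal solution collects at least a $\min\{1,\alpha/2\}$ fraction of the maximum weight.
Their tight example, a path with three edges, also shows that no other deterministic use of the classes is better.
This leaves a natural question: \emph{is $\alpha/2$ all that the order of the weights is worth, or can a random solution do better?}

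Without any separation of the weights, randomization is useless in the worst case.
Gamlath, Kapralov, Maggiori, Svensson, and Wajc \cite{gamlath} showed that $1/2$ cannot be beaten in online matching with edge arrivals, even when the graph and the arrival order are known and only the stopping time is hidden.
This amounts to the case $\alpha=1$ of our question.
Ratios above $1/2$ are known under other restrictions, such as the triangle inequality \cite{as,az} or a bounded number of arrival batches \cite{ls}.
Matuschke, Skutella, and Soto \cite{mss} also used lotteries, together with the optimality of lex-maximal solutions for weights that are powers of $2$.
In their problem, the weights are known and a cardinality bound is hidden.
As far as we know, lotteries have not been studied in the setting of \cite{bkyy}, and $\alpha/2$ was the best known guarantee.

We show that lotteries beat $\alpha/2$ for every $\alpha\in(1,2)$ in bipartite matching and matroid intersection (Theorem~\ref{thm:exact}).
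In these problems a second threshold appears below the threshold $2$ of \cite{bkyy}.
For $\sqrt5-1\le\alpha\le2$, the three-edge path is still a worst instance, and the best ratio is exactly $2/(4-\alpha)$.
For every smaller $\alpha$, there are harder instances.
We also determine the order of the gain near $\alpha=1$, including for general graphs (Theorem~\ref{thm:sqrt}).
A separation of $1+\varepsilon$ raises the deterministic ratio by $\varepsilon/2$, whereas it raises the randomized ratio by $\Theta(\sqrt\varepsilon)$.

\section{Results}
For standard facts about matchings and matroids, we refer to \cite{schrijver}.
We write $x_+\coloneqq\max\{x,0\}$.

A \emph{ranked instance} consists of a finite set $E$, a family $\cF\subseteq2^E$ of feasible solutions, and an ordered partition $E_1,\dots,E_k$ of $E$.
Here $\cF$ is either the family of matchings of a graph with edge set $E$, or the family of common independent sets of two matroids on $E$.
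Unlike \cite{bkyy}, we number the classes from the lightest to the heaviest.

Let $1<\alpha\le2$.
A function $w\colon E\to\RR_{\ge0}$ is \emph{$\alpha$-dispersed} if it takes a constant value $w_j$ on each $E_j$ and
\[w_{j+1}\ge\alpha w_j\qquad(1\le j<k).\]
Let $\opt(w)\coloneqq\max_{X\in\cF}w(X)$.
A \emph{lottery} is a random member $X$ of $\cF$.
Its distribution may depend on the ranked instance and on $\alpha$, but not on the weights.
It \emph{achieves ratio} $\lambda$ if
\[\EE[w(X)]\ge\lambda\cdot\opt(w)\qquad\text{for every $\alpha$-dispersed $w$.}\]
By continuity, it makes no difference whether zero weights are allowed.

Let $\rb(\alpha)$ be the largest $\lambda$ such that every ranked bipartite matching instance has a lottery achieving ratio $\lambda$.
Define $\ri(\alpha)$ for matroid intersection and $\rg(\alpha)$ for matching in general graphs in the same way.
Both are at most $\rb(\alpha)$.
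Our results are the following.

\begin{theorem}\label{thm:exact}
If $\sqrt5-1\le\alpha\le2$, then
\[\ri(\alpha)=\rb(\alpha)=\frac{2}{4-\alpha}.\]
If $1<\alpha<\sqrt5-1$, then, with $\varphi\coloneqq(1+\sqrt5)/2$,
\[\frac{\alpha^2}{\alpha^2+(2-\alpha)^2}\le\ri(\alpha)\le\rb(\alpha)\le\frac1{1+\varphi-\alpha}<\frac2{4-\alpha}.\]
In particular, $\ri(\alpha)>\alpha/2$ whenever $1<\alpha<2$.
\end{theorem}

\begin{theorem}\label{thm:sqrt}
For each $\rho\in\{\rb,\ri,\rg\}$ and every $\alpha\in(1,2]$,
\[\frac12+10^{-4}\sqrt{\alpha-1}\le\rho(\alpha)\le\frac12+\sqrt{\alpha-1}.\]
\end{theorem}

For example, at $\alpha=\sqrt5-1$ the guarantee rises from about $0.618$ to about $0.724$.
The bounds do not depend on the number of classes.
We have not optimized the constants in Theorem~\ref{thm:sqrt}.
For rational $\alpha$, a best lottery for a given instance can be computed in polynomial time (Remark~\ref{rem:alg}).

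\section{Proofs}
Both theorems rest on a reformulation: the best ratio measures how far $\opt$ is from being additive on dispersed weights.
For $1\le i\le k$, let $u^i$ be the weight function equal to $\alpha^{j-i}$ on $E_j$ for $j\ge i$, and to $0$ elsewhere.
Each $u^i$ is $\alpha$-dispersed, and every $\alpha$-dispersed $w$ can be written as
\begin{equation}\label{eq:rays}
w=\sum_{i=1}^kd_iu^i,\qquad\text{where }d_i\coloneqq w_i-\alpha w_{i-1}\ge0\text{ and }w_0\coloneqq0.
\end{equation}

\begin{lemma}\label{lem:minimax}
Let $C\ge1$.
A ranked instance has a lottery achieving ratio $1/C$ if and only if every finite sequence $w^1,\dots,w^n$ of $\alpha$-dispersed functions satisfies
\begin{equation}\label{eq:additive}
\sum_{i=1}^n\opt(w^i)\le C\cdot\opt\Bigl(\sum_{i=1}^nw^i\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Given such a lottery, summing its guarantees for $w^1,\dots,w^n$ yields \eqref{eq:additive}.
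Conversely, for any probability vector $(\pi_1,\dots,\pi_k)$, applying \eqref{eq:additive} to the functions $\pi_iu^i$ gives
\[\max_{X\in\cF}\sum_i\pi_i\bigl(Cu^i(X)-\opt(u^i)\bigr)\ge0.\]
By the minimax theorem, some lottery $X$ satisfies $C\,\EE[u^i(X)]\ge\opt(u^i)$ for all $i$.
For $w$ as in \eqref{eq:rays}, we get $C\,\EE[w(X)]\ge\sum_id_i\opt(u^i)\ge\opt(w)$.
\end{proof}

\begin{remark}\label{rem:alg}
By \eqref{eq:rays}, a best lottery is found by maximizing $\lambda$ over the points $x$ of the matching or matroid intersection polytope, subject to $u^i\cdot x\ge\lambda\,\opt(u^i)$ for all $i$, and writing an optimal $x$ as a convex combination of vertices.
For rational $\alpha$, and with independence oracles in the matroid case, both steps take polynomial time by the equivalence of optimization and separation \cite{gls}.
\end{remark}

To prove \eqref{eq:additive}, fix $\alpha$-dispersed functions $w^1,\dots,w^n$, and put
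\[w\coloneqq\sum_{i=1}^nw^i,\qquad\Phi\coloneqq\sum_{i=1}^n\opt(w^i).\]
After deleting the classes on which $w$ vanishes, we may assume $w>0$.
We will convert one dual solution for $w$ into dual solutions for all the $w^i$.
The next definition records what we need from a dual solution.

\begin{definition}\label{def:profile}
A finite list $(y_l)$ of nonnegative reals is a \emph{profile} of $w$ if $\opt(u)\le\sum_lf(y_l)$ holds for all $u\colon E\to\RR_{\ge0}$ and $f\colon\RR_{\ge0}\to\RR_{\ge0}$ such that
\begin{equation}\label{eq:cover}
f(a)+f(b)\ge u(e)\qquad\text{whenever }e\in E\text{ and }a+b\ge w(e).
\end{equation}
The \emph{value} of the profile is $\sum_ly_l$.
\end{definition}

In a graph, any $y\ge0$ on the vertices with $y_v+y_{v'}\ge w(vv')$ for all edges $vv'$ is clearly a profile.
We use the following four lemmas.

\begin{lemma}\label{lem:profile}
In a matroid intersection instance, $w$ has a profile of value $\opt(w)$.
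\end{lemma}

\begin{lemma}\label{lem:blossom}
In a matching instance, there is $Z\ge0$ such that $w$ has a profile of value $\opt(w)+Z/2$ and $\Phi\le2\,\opt(w)-Z/12$.
\end{lemma}

\begin{lemma}\label{lem:golden}
Let $1<\alpha<2$, $p\coloneqq\alpha/2$, and $c\coloneqq1-p$.
If $w$ has a profile of value $Y$, then $\Phi\le\bigl(1+\max\{c,\,c^2/p^2\}\bigr)Y$.
\end{lemma}

\begin{lemma}\label{lem:sqrt}
Let $\delta\coloneqq1-1/\alpha$.
If $w$ has a profile of value $Y$, then $\Phi\le\bigl(2-\sqrt\delta/97\bigr)Y$.
\end{lemma}

The bounds in the other direction come from one construction.

\begin{lemma}\label{lem:hard}
For $1<\alpha\le2$, we have $\rb(\alpha)\le2/(4-\alpha)$ and $\rb(\alpha)\le1/2+\sqrt{\alpha-1}$.
If $\alpha\le\varphi$, then also $\rb(\alpha)\le1/(1+\varphi-\alpha)$.
\end{lemma}

We first deduce the theorems, and then prove the lemmas in turn.

\begin{proof}[Proof of Theorems~\ref{thm:exact} and \ref{thm:sqrt}]
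The upper bounds are given by Lemma~\ref{lem:hard}.
Note that $1+\varphi-\alpha>2-\alpha/2$ exactly when $\alpha<2(\varphi-1)=\sqrt5-1$.

For $\alpha<2$, Lemmas~\ref{lem:minimax}, \ref{lem:profile}, and \ref{lem:golden} give $1/\ri(\alpha)\le1+\max\{c,c^2/p^2\}$.
The maximum equals $c$ exactly when $p^2+p\ge1$, that is, when $\alpha\ge\sqrt5-1$.
This yields both lower bounds of Theorem~\ref{thm:exact}.
The case $\alpha=2$ follows because $\ri$ is nondecreasing.
Since $0<c<p<1$ for $\alpha<2$, the maximum is less than $c/p$, and hence $\ri(\alpha)>p$.

Let $\gamma\coloneqq\sqrt\delta/97$.
For matroid intersection, Lemmas~\ref{lem:profile} and \ref{lem:sqrt} give $\Phi\le(2-\gamma)\opt(w)$.
For matching, Lemmas~\ref{lem:blossom} and \ref{lem:sqrt} give
\[\Phi\le(2-\gamma)\opt(w)+Z\qquad\text{and}\qquad12\Phi\le24\,\opt(w)-Z.\]
Thus $\Phi\le(2-\gamma/13)\opt(w)$ in either problem.
By Lemma~\ref{lem:minimax} and $\delta\ge(\alpha-1)/2$, we obtain $\rho(\alpha)\ge1/2+\gamma/52\ge1/2+10^{-4}\sqrt{\alpha-1}$.
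\end{proof}

The proofs of the lemmas share some notation.
Vectors are compared coordinatewise, and $|U|$ is the sum of the coordinates of $U\in\RR^n_{\ge0}$.
Let $W_j\coloneqq(w^1_j,\dots,w^n_j)$ for $1\le j\le k$, and extend this sequence by $W_0\coloneqq0$ and $W_j\coloneqq\alpha^{j-k}W_k$ for $j>k$.
Put $t_j\coloneqq|W_j|$.
Then $W_{j+1}\ge\alpha W_j$ for all $j$, the sequence $0=t_0<t_1<\cdots$ is unbounded, and $w=t_j$ on $E_j$.

Call a map $F\colon\RR_{\ge0}\to\RR^n_{\ge0}$ \emph{admissible} if $F(a)+F(b)\ge W_j$ whenever $a+b\ge t_j$.
Applying Definition~\ref{def:profile} to each coordinate gives
\begin{equation}\label{eq:admissible}
\Phi\le\sum_l|F(y_l)|\qquad\text{for every admissible $F$ and every profile $(y_l)$.}
\end{equation}
Finally, let $\nu(t)$ be the maximum size of a feasible set all of whose elements satisfy $w(e)>t$.
It is constant on each interval $J_j\coloneqq[t_{j-1},t_j)$.
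Decomposing each $w^i$ into its level sets gives $\opt(w^i)\le\sum_{j\le k}(w^i_j-w^i_{j-1})\nu(t_{j-1})$, and hence
\begin{equation}\label{eq:levels}
\Phi\le\int_0^\infty\nu(t)\,dt.
\end{equation}

\subsection{Matroid Intersection: Proof of Lemma~\ref{lem:profile}}
We use the weight-splitting theorem (see \cite{frank} and \cite[Chapter~41]{schrijver}) in the following form.
There are $y^1,y^2\colon E\to\RR_{\ge0}$ with $y^1+y^2\ge w$ and $y^1(B_1)+y^2(B_2)=\opt(w)$, where $B_h$ is a base of the $h$-th matroid found by the greedy algorithm for $y^h$.
We show that the numbers $y^h(e)$, for $h\in\{1,2\}$ and $e\in B_h$, form a profile.

Let $u$ and $f$ satisfy \eqref{eq:cover}.
Replacing $f(a)$ by $\inf_{a'\ge a}f(a')$ preserves \eqref{eq:cover} and does not increase $f$, so we may assume that $f$ is nondecreasing.
Then $B_h$ is also a greedy base for $f\circ y^h$.
Thus every common independent set $X$ satisfies
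\[u(X)\le\sum_{h=1}^2\sum_{e\in X}f(y^h(e))\le\sum_{h=1}^2\sum_{e\in B_h}f(y^h(e)),\]
as required.

\subsection{General Graphs: Proof of Lemma~\ref{lem:blossom}}
We use Edmonds' duality theorem for weighted matching (see \cite{edmonds} and \cite[Chapters~25 and 26]{schrijver}).
It provides numbers $y_v\ge0$ for the vertices, a laminar family $\cB$ of odd vertex sets of size at least $3$, and numbers $z_B>0$ for $B\in\cB$, such that
\[w(uv)\le y_u+y_v+\sum_{B\supseteq\{u,v\}}z_B\quad(uv\in E),\qquad\opt(w)=\sum_vy_v+\sum_B\frac{|B|-1}2z_B.\]
Put $Z\coloneqq\sum_Bz_B$.
The numbers $y_v+\frac12\sum_{B\ni v}z_B$ form a profile of value $\opt(w)+Z/2$.
It remains to bound $\Phi$.

Fix a linear order $\prec$ of the vertices along which $y$ is nondecreasing, and call the first vertex of $B\in\cB$ its \emph{root}.
Let $\zeta_v$ be the sum of $z_B$ over the sets $B\ni v$ whose root is not $v$, and let $\tau_v\coloneqq2y_v+\zeta_v$.
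Then $\sum_v\tau_v=2\,\opt(w)$, and
\begin{equation}\label{eq:tau}
w(uv)\le\tau_v-(y_v-y_u)\le\tau_v\qquad\text{for every edge $uv$ with }u\prec v.
\end{equation}

For $t\ge0$, choose a matching $M_t$ attaining $\nu(t)$, using the same matching throughout each $J_j$.
A vertex $v$ is \emph{live} at $t$ if $t<\tau_v$, and \emph{dead} otherwise.
By \eqref{eq:tau}, the later end of each edge of $M_t$ is live.
Call $(v,t)$ \emph{wasted} if $v$ is live at $t$ and $M_t$ does not match it to a dead vertex.
An edge of $M_t$ has either one live end, which is not wasted, or two live ends, which are both wasted.
Hence \eqref{eq:levels} gives
\[\Phi\le2\,\opt(w)-\Omega/2,\]
where $\Omega$ is the sum over $v$ of the measure of $\{\,t\mid(v,t)\text{ is wasted}\,\}$.
We show that $\Omega\ge Z/6$.

Fix a second linear order, along which $\tau$ is nondecreasing.
The root $r$ of $B$ is also the first vertex of $B$ in this order, since $\tau_r\le2y_r+\sum_{B'\supsetneq B}z_{B'}<\tau_x$ for all $x\in B\setminus\{r\}$.
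Partition $\cB$ into \emph{groups} according to the third vertex in the second order.
The sets in a group form a chain, so they have the same first three vertices $r,u,v$.
Any member of $\cB$ lying between two of them belongs to the same group.

For a group with largest set $B$, let $z$ be the sum of $z_{B'}$ over the group, and let $h\coloneqq\sum_{B'\supsetneq B}z_{B'}$.
Since $r\prec u$ and $r\prec v$, we have $\zeta_u,\zeta_v\ge h+z$.

\begin{claim}\label{cl:waste}
The wasted pairs of the form $(v,t)$, together with those of the form $(u,t)$ with $t-2y_u\in[h,h+z)$, have total measure at least $z/3$.
\end{claim}

\begin{proof}
Suppose that $x\in B$ is live at some $t\ge2y_x+h$ and that $(x,t)$ is not wasted.
Its partner $x'$ in $M_t$ is dead, so $x'\prec x$.
Moreover $x'\in B$, as otherwise $w(xx')\le2y_x+h\le t$.

Suppose first that $y_v\le y_u+z/3$, and let $t-2y_u\in[h+2z/3,h+z)$.
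Then $2\max\{y_u,y_v\}+h\le t<\tau_u$.
Thus $u$ and $v$ are live, and only $r$ can be dead in $B$.
As $u$ and $v$ cannot both be matched to $r$, one of $(u,t)$ and $(v,t)$ is wasted.

Otherwise, $y_v>y_u+z/3\ge y_r+z/3$.
Let $t\in[\tau_v-z/3,\tau_v)$, so that $t\ge2y_v+h$.
If $(v,t)$ is not wasted, then $v$ is matched to $r$ or $u$.
By \eqref{eq:tau}, that edge has weight less than $\tau_v-z/3\le t$, a contradiction.
\end{proof}

A pair $(x,t)$ is counted in Claim~\ref{cl:waste} by at most one group whose third vertex is $x$.
It is also counted by at most one group whose second vertex is $x$.
Indeed, these groups are disjoint segments of the chain $\{\,B\in\cB\mid x\in B\,\}$, so their intervals $[h,h+z)$ are disjoint.
Summing over the groups gives $2\Omega\ge Z/3$, which proves the lemma.

\subsection{The Exact Ratio: Proof of Lemma~\ref{lem:golden}}
By \eqref{eq:admissible}, it suffices to find an admissible map $F$ with $|F(y)|\le(1+\max\{c,c^2/p^2\})\,y$ for all $y$.
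The idea is that, when $a+b=t_j$ and $a\le b$, the smaller number $a$ pays a vector $L(a)$ with $|L(a)|=a$, and $b$ pays the rest of $W_j$.

Observe that $0=pt_0<t_1/2<pt_1\le t_2/2<pt_2\le\cdots$.
We define $L$ on these intervals from left to right.
On $[pt_j,t_{j+1}/2]$, let $L$ interpolate linearly from $pW_j$ to $W_{j+1}/2$.
If this interval is a single point, then these two vectors coincide, since $pW_j\le W_{j+1}/2$.
On $[t_j/2,pt_j]$ with $j\ge1$, let
\begin{equation}\label{eq:L}
L(y)\coloneqq pW_j-\Bigl(1-\frac{ct_j}{t_j-y}\Bigr)L(t_j-y).
\end{equation}
The right-hand side is already defined, because $t_j-y\le t_j/2$.
The coefficient in parentheses decreases from $2p-1$ to $0$ on this interval, so the definitions agree at both endpoints.
By induction, $L$ is nonnegative and nondecreasing, and
\begin{equation}\label{eq:Lfacts}
|L(y)|=y,\qquad L(t_j/2)=W_j/2,\qquad L(pt_j)=pW_j.
\end{equation}

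Let $F(y)$ be the coordinatewise maximum of $L(y)$ and the vectors
\begin{equation}\label{eq:terms}
W_m-L\bigl((t_m-y)_+\bigr)\qquad(m\ge0,\ t_m\le2y).
\end{equation}
If $a\le b$ and $a+b\ge t_m$, then $t_m\le2b$ and $(t_m-b)_+\le a$.
Hence $F(b)\ge W_m-L(a)\ge W_m-F(a)$, so $F$ is admissible.

Fix $y\ge0$, and choose $j\ge0$ with $pt_j\le y<pt_{j+1}$.
As $t_{j+2}\ge2pt_{j+1}>2y$, only indices $m\le j+1$ occur in \eqref{eq:terms}.
Put
\[R\coloneqq L\bigl((t_j-y)_+\bigr),\qquad K\coloneqq W_j-R,\qquad P\coloneqq W_j-cR=pW_j+cK.\]
Since $(t_j-y)_+\le ct_j\le t_j/2$, it follows from \eqref{eq:Lfacts} that
\begin{equation}\label{eq:RK}
R\le W_j/2\le K,\qquad|R|\le(c/p)y,\qquad|K|=\min\{t_j,y\}\le y.
\end{equation}

\begin{claim}\label{cl:old}
Let $\kappa\coloneqq(1-p-p^2)_+/p$.
Every vector in \eqref{eq:terms} with $m\le j$ is at most $P+\kappa R$.
\end{claim}

\begin{proof}
For $m=j$, the vector is $W_j-R\le P$.
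For $m<j$, it is at most
\[W_j/\alpha=W_j-(1-1/\alpha)W_j\le W_j-(2-1/p)R=P+(1/p-1-p)R,\]
where we used $W_j\ge2R$.
\end{proof}

\begin{claim}\label{cl:new}
There is a vector $T$ with $|T|\le(1+c)y$ that dominates $P$, $L(y)$, and, if it occurs, the vector in \eqref{eq:terms} with $m=j+1$.
\end{claim}

\begin{proof}
Write $t\coloneqq t_{j+1}$ and $W\coloneqq W_{j+1}$.
If $2y<t$, then $T\coloneqq L(y)+cK$ works, because $L(y)\ge pW_j$.

Suppose that $2y\ge t$, and put $a\coloneqq t-y\in(0,t/2]$ and $A\coloneqq L(a)\le W/2$.
The vector with $m=j+1$ is $Q\coloneqq W-A$.
It satisfies $|Q|=y$ and $Q\ge W/2\ge pW_j$.
By \eqref{eq:L},
\begin{equation}\label{eq:LQ}
L(y)=Q+c\Bigl(\frac taA-W\Bigr).
\end{equation}

If $a\le py$, let $T\coloneqq Q+(cy/a)A$, so that $|T|=(1+c)y$.
As $(t/a)A-W=(y/a)A-Q$, equation \eqref{eq:LQ} gives $L(y)\le T$.
We also have $P\le T$, because $P\le W/\alpha$ and $W\ge2A$ imply
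\[P-Q\le A-(1-1/\alpha)W\le(c/p)A\le(cy/a)A.\]

If $a>py$, let $T\coloneqq Q+cK$.
Then $|T|\le(1+c)y$ and $T\ge P$.
To compare $T$ with $L(y)$, we first show that
\begin{equation}\label{eq:A}
A\le pW_j+\frac at(W-\alpha W_j).
\end{equation}
For $a\le pt_j$, this follows from $A\le pW_j$.
For $pt_j<a\le t/2$, linear interpolation gives $A=pW_j+\frac{a-pt_j}{t-2pt_j}(W-\alpha W_j)$, and this fraction is at most $a/t$ because $2a\le t$.
Now \eqref{eq:A}, $t=a+y$, and $a>py$ yield
\[\frac taA-W\le\Bigl(\frac{pt}a-2p\Bigr)W_j=\Bigl(\frac{py}a-p\Bigr)W_j\le cW_j\le K.\]
By \eqref{eq:LQ}, we conclude that $L(y)\le T$.
\end{proof}

The two claims give $F(y)\le T+\kappa R$.
By \eqref{eq:RK},
\[|F(y)|\le\Bigl(1+c+\frac{\kappa c}p\Bigr)y=\Bigl(1+c+\Bigl(\frac{c^2}{p^2}-c\Bigr)_{\!+}\Bigr)y,\]
which proves the lemma.

\subsection{Small Separation: Proof of Lemma~\ref{lem:sqrt}}
We improve on the factor $2$ in two ways.
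The first is effective where the intervals $J_j$ are long.
The second is effective where they are short, since every new class multiplies each $w^i$ by at least $\alpha$.

Let $(y_l)$ be a profile of value $Y$, and put $D\coloneqq2Y-\Phi$.
Let $N(x)$ be the number of indices $l$ with $2y_l>x$.
Integrals without limits are over $[0,\infty)$, so $\int N=2Y$.
For $0\le a\le b$, we have
\begin{equation}\label{eq:midpoint}
\nu\Bigl(\frac{a+b}2\Bigr)\le\frac{N(a)+N(b)}2.
\end{equation}
To see this, apply Definition~\ref{def:profile} to the indicator function $u$ of $\{\,e\mid w(e)>(a+b)/2\,\}$ and to $f(y)\coloneqq(\mathbf 1[2y>a]+\mathbf 1[2y>b])/2$.
Condition \eqref{eq:cover} holds because, if two numbers sum to more than $a+b$, then both exceed $a$ or one exceeds $b$.
In particular $\nu\le N$, and \eqref{eq:levels} gives $0\le\int(N-\nu)\le D$.

Let $N^\circ$ be the largest convex function below $N$.
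It is nonincreasing, piecewise linear, and eventually zero, and it agrees with $N$ at $0$ and at its breakpoints.
Thus
\[N^\circ(x)=\sum_s\mu_s(s-x)_+\]
for finitely many $s>0$ and coefficients $\mu_s>0$.
The next claim uses the one-dimensional case of an inequality of van Hintum, Spink, and Tiba \cite[Theorem~1.1]{hst}; we include the short argument.

\begin{claim}\label{cl:convex}
$\int(N-N^\circ)\le2D$ and $\int|\nu-N^\circ|\le2D$.
\end{claim}

\begin{proof}
Let $g\coloneqq N-N^\circ\ge0$, and let $[a,b]$ be a maximal bounded linear piece of $N^\circ$.
By \eqref{eq:midpoint}, $\nu(x)-N^\circ(x)$ is at most $g(2x-a)/2$ on the left half of $[a,b]$, and at most $g(2x-b)/2$ on the right half.
All these functions vanish beyond the last breakpoint.
Hence $\int(\nu-N^\circ)_+\le\frac12\int g$, and
\[\int g=\int(N-\nu)+\int(\nu-N^\circ)\le D+\frac12\int g.\]
This gives $\int g\le2D$ and $\int(\nu-N^\circ)_+\le D$.
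Finally, $\int(N^\circ-\nu)_+\le\int(N-\nu)\le D$.
\end{proof}

Let $\ell(x)$ be the length of the interval $J_j$ containing $x$.
Writing $|J|$ for the length of an interval $J$, define
\[g_1(s)\coloneqq\sum_j\bigl|J_j\cap[0,s]\bigr|^2,\qquad g_2(s)\coloneqq\int_0^{3s/4}\frac{\delta x^2}{\ell(x)}\,dx.\]

\begin{claim}\label{cl:long}
$\sum_s\mu_sg_1(s)\le8D$.
\end{claim}

\begin{proof}
Let $\omega$ be $1$ on the left half and $-1$ on the right half of each $J_j$.
Then $\int\omega\nu=0$, so $\int\omega N^\circ\le2D$ by Claim~\ref{cl:convex}.
It suffices to show that $\int_J\omega(x)(s-x)_+\,dx\ge q^2/4$ for $J=J_j$ and $q\coloneqq|J\cap[0,s]|$.
This integral equals $q^2/2-\bigl((q-|J|/2)_+\bigr)^2$, and $(q-|J|/2)_+\le q/2$.
\end{proof}

\begin{claim}\label{cl:short}
$\sum_s\mu_sg_2(s)\le16D$.
\end{claim}

\begin{proof}
Let $H$ be the piecewise linear map with $H(t_j)=W_j$.
It is nondecreasing, and $|H(x)|=x$.
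Put $\eta(x)\coloneqq\delta/\ell(x)$.
Since $W_j-W_{j-1}\ge\delta W_j$, we have $H'(x)\ge\eta(x)H(x)$ away from the breakpoints.
Summing the coordinates gives $\eta(x)\le1/x$.
Define
\[\theta(x)\coloneqq\int_{3x/4}^x\eta(\xi)\,d\xi\le\ln\frac43<1,\qquad F(y)\coloneqq H(2y)-\theta(2y)H(y/2).\]
Integrating $H'\ge\eta H$ over $[3y/2,2y]$ shows that $F(y)\ge H(3y/2)$.

Let $a\le b$.
If $a\le b/2$, then $F(b)\ge H(a+b)$.
Otherwise $F(a)\ge H(b/2)$, and so $F(a)+F(b)\ge H(2b)\ge H(a+b)$.
Thus $F$ is admissible.

We have $|F(y)|=2y-\Gamma(2y)$, where $\Gamma(x)\coloneqq x\theta(x)/4$.
The function $\Gamma$ is locally Lipschitz, $\Gamma(0)=0$, and almost everywhere $\Gamma'(x)\ge-\frac{3x}{16}\eta(3x/4)\ge-\frac14$.
By \eqref{eq:admissible}, Claim~\ref{cl:convex}, and integration by parts,
\[D\ge\sum_l\Gamma(2y_l)=\int\Gamma'N\ge\int\Gamma'N^\circ-\frac D2=\sum_s\mu_s\int_0^s\Gamma(x)\,dx-\frac D2.\]
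Changing the order of integration gives
\[\int_0^s\Gamma(x)\,dx\ge\int_0^{3s/4}\eta(\xi)\int_\xi^{4\xi/3}\frac x4\,dx\,d\xi=\frac7{72}g_2(s).\]
The claim follows, as $\frac32\cdot\frac{72}7<16$.
\end{proof}

We now show that $g_1(s)+g_2(s)\ge\sqrt\delta\,s^2/16$ for every $s>0$.
If one interval $J_j$ contains both $3s/4$ and $s$, then already $g_1(s)\ge s^2/16$.
Otherwise, every $J_j$ meeting $[0,3s/4]$ lies in $[0,s]$, and
\[g_1(s)+g_2(s)\ge\int_0^{3s/4}\Bigl(\ell(x)+\frac{\delta x^2}{\ell(x)}\Bigr)dx\ge\int_0^{3s/4}2\sqrt\delta\,x\,dx=\frac9{16}\sqrt\delta\,s^2.\]
By Claim~\ref{cl:convex}, $\sum_s\mu_ss^2=2\int N^\circ\ge4(Y-D)$.
Claims~\ref{cl:long} and \ref{cl:short} therefore give $96D\ge\sqrt\delta\,(Y-D)$.
As $D\ge0$ and $\delta\le1$, we get $D\ge\sqrt\delta\,Y/97$, which proves the lemma.

\subsection{Hard Instances: Proof of Lemma~\ref{lem:hard}}
Take a bipartite graph $G_0$ with a positive label $y_v$ on each vertex.
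Give each edge $uv$ the weight $y_u+y_v$, and attach to each vertex $v$ a new pendant edge of weight $y_v$.
Let $w$ be the resulting weight function, and let $E_1,\dots,E_k$ be its level sets in increasing order.
The labels, extended by $0$ on the new vertices, cover all edge weights, so the pendant edges are optimal and $\opt(w)=\sum_vy_v$.

Suppose that $w$ is $\alpha$-dispersed and that the edges of $G_0$ in each class form a matching.
Write $w=\sum_id_iu^i$ as in \eqref{eq:rays}.
The ends of an edge of $G_0$ in $E_i$ have labels less than $w_i$.
Hence these edges, together with all the pendant edges in $E_i\cup\dots\cup E_k$, form a matching.
Evaluating $d_iu^i$ on this matching and summing over $i$, we obtain from Lemma~\ref{lem:minimax} that
\begin{equation}\label{eq:hard}
\frac1{\rb(\alpha)}\ge\frac{\sum_i\opt(d_iu^i)}{\opt(w)}\ge1+\frac{\sum_id_i\,|E_i\cap E(G_0)|}{\sum_vy_v}.
\end{equation}

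First, let $G_0$ be a single edge with both labels equal to $1$.
This gives the three-edge path of \cite{bkyy}.
Here $d_2=2-\alpha$, so \eqref{eq:hard} yields $\rb(\alpha)\le2/(4-\alpha)$.

Second, suppose that $\alpha\le\varphi$, and let $G_0$ be a path with labels $1,\varphi,\dots,\varphi^m$ in this order.
Its $l$-th edge has weight $\varphi^{l-1}+\varphi^l=\varphi^{l+1}$.
The weight values are thus $1,\varphi,\dots,\varphi^{m+1}$, and the $l$-th edge contributes $(\varphi-\alpha)\varphi^l$ to the last numerator in \eqref{eq:hard}.
Letting $m\to\infty$ gives $1/\rb(\alpha)\ge1+\varphi-\alpha$.

Third, we use a weighted version of the instance of Gamlath et al.\ \cite{gamlath}.
Put $\varepsilon\coloneqq\alpha-1$.
We may assume $\varepsilon\le1/4$, since otherwise the desired bound exceeds $1$.
Let $m\coloneqq\lfloor1/\sqrt\varepsilon\rfloor$, and let $G_0=K_{m,m}$ with labels $1,\dots,m$ on each side.
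The weight values are $1,\dots,2m$, and $d_i=1-\varepsilon(i-1)\ge1-\varepsilon m^2\ge0$, so $w$ is $\alpha$-dispersed.
The $m^2$ edges of $G_0$ have average weight $m+1$.
Hence \eqref{eq:hard} gives
\[\frac1{\rb(\alpha)}\ge1+\frac{m^2(1-\varepsilon m)}{m(m+1)}=2-\frac{1+\varepsilon m^2}{m+1}\ge2-2\sqrt\varepsilon.\]
Since $(2-2\sqrt\varepsilon)(1/2+\sqrt\varepsilon)\ge1$ for $\varepsilon\le1/4$, the lemma follows.

\section{Concluding Remarks}
We have measured how much weight a lottery can secure from the order of dispersed weights.
For bipartite matching and matroid intersection, the answer changes its form at $\alpha=\sqrt5-1$.
The golden ratio enters the guarantee only through Claim~\ref{cl:old}, where the lighter classes cost nothing extra as long as $p^2+p\ge1$.
It enters the hard instance through the identity $\varphi^{l-1}+\varphi^l=\varphi^{l+1}$.

Two questions remain open.
The first is the exact value of $\rb(\alpha)$ for $1<\alpha<\sqrt5-1$.
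The second is whether $\rg(\alpha)=2/(4-\alpha)$ for $\sqrt5-1\le\alpha<2$.
Lemma~\ref{lem:golden} holds in general graphs, but the profile that we construct there exceeds the optimum by $Z/2$.
Lemma~\ref{lem:blossom} recovers enough of this excess for the order of growth in Theorem~\ref{thm:sqrt}, but not for an exact ratio.

\end{document}
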